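\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\depth}{depth}
\newenvironment{prooflem}{\par\noindent\textit{Proof.}\ }{\hfill$\blacksquare$\par\medskip}
\begin{document}
\title{Negative eigenvalues of the Gaussian kernel on the circle and on manifolds with a cut point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Negative eigenvalues of the Gaussian kernel}
\institute{}
\maketitle

\begin{abstract}
The Gaussian kernel of the intrinsic distance on the circle is known to be indefinite for every value of its parameter. One might still expect only a small share of the eigenvalues of its Gram matrices to be negative. We determine this share. For independent samples from any density on the circle, and for every parameter, it converges almost surely to the smallest probability of a half circle. For uniform data the limit is $1/2$, the largest value possible. On every closed Riemannian manifold, and more generally on every complete one with a cut point, we find $N$ points whose Gram matrix has at least $N/2-O(\sqrt N)$ negative eigenvalues, and we show that random samples give a positive proportion of negative eigenvalues.
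\end{abstract}

\section{Introduction}
Directions, rotations and subspaces are data that live on manifolds. A simple way to apply a kernel method to such data is to put the geodesic distance into the Gaussian kernel. The usual theory then requires the Gram matrices of the data to have no negative eigenvalues, that is, the kernel should be positive definite (PD).

By a theorem of Schoenberg \cite{schoenberg}, the Gaussian kernel is PD for all parameters only on subsets of inner product spaces. Among complete Riemannian manifolds this leaves the Euclidean spaces \cite{flh}, \cite{jayasumana}. Da Costa, Mostajeran and Ortega \cite{dmo} proved that no parameter works on the circle, or on a space containing an isometric circle, and raised the case of general compact manifolds. Li \cite{li} treated closed manifolds that are not simply connected, and \cite{dmos} studies symmetric spaces. These theorems assert that some Gram matrix has a negative eigenvalue. We ask how many negative eigenvalues there are. The number can be large in practice: an experiment in \cite{wang} finds $731$ among $1500$.

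We first collect some facts about counting negative eigenvalues, and then recall what we need about the Gaussian kernel. Next we prove the main result, Theorem \ref{circle}, which gives the exact limiting proportion of negative eigenvalues for random data on the circle. Finally, Theorems \ref{half} and \ref{random} give linearly many negative eigenvalues on every complete manifold with a cut point, whether or not it contains an isometric circle.

The indefiniteness of the kernel on the circle also follows from the general criteria of \cite{wood}, \cite{gneiting}. The closest work on counting that we know of concerns matrices of squared distances. Kroshnin, Ma and Stepanov \cite{kms} study the limits, finite or infinite, of their numbers of positive and negative eigenvalues for random samples, and the rate of growth is examined numerically and left open in \cite{plakhotnikov}. For equally spaced points on the circle the eigenvalues can be read from a discrete Fourier transform, as in \cite{dmo}. Random points have no such symmetry, and convergence to the integral operator does not determine the signs of the many eigenvalues near zero. Our proof instead compares two determinants.

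\section{Kernels}
\begin{definition}
Let $k$ be a kernel on a set $X$, that is, a symmetric real function on $X\times X$. The Gram matrix of $x_1,\dots,x_N\in X$ is $K_N=\big(k(x_i,x_j)\big)_{i,j}$. For a real symmetric matrix $A$, let $\nu(A)$ be the number of its negative eigenvalues, counted with multiplicity. The kernel is PD if $\nu(K_N)=0$ for all its Gram matrices.
\end{definition}
We write $A\preceq A'$ when $A'-A$ is positive semidefinite.
\begin{proposition}\label{basic}
\begin{enumerate}[(i)]
\item We have $|\nu(A)-\nu(A')|\le\operatorname{rank}(A-A')$. If $A\preceq A'$, then $\nu(A)\ge\nu(A')$.
\item Deleting a row and the corresponding column lowers $\nu$ by $0$ or $1$.
\item For $\epsilon>0$, $\nu\left(\begin{smallmatrix}\epsilon\,\mathrm{Id}&S\\S^T&\epsilon\,\mathrm{Id}\end{smallmatrix}\right)$ is the number of singular values of $S$ larger than $\epsilon$.
\item If $k$ is measurable and $x_1,x_2,\dots$ are independent, then $\big(\nu(K_N)-\E\,\nu(K_N)\big)/N\to0$ almost surely.
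\end{enumerate}
\end{proposition}
\begin{proof}
$\nu(A)$ is the largest dimension of a subspace on which $A$ is negative definite. This gives (i) and (ii), and the singular value decomposition gives (iii). By (ii), moving one point changes $\nu(K_N)$ by at most $1$. McDiarmid's inequality \cite{mcdiarmid} therefore bounds the probability of a deviation $\epsilon N$ from the mean by $2e^{-2\epsilon^2N}$, and (iv) follows from the Borel--Cantelli lemma. \qed
\end{proof}

\section{The Gaussian kernel}
From now on $(X,d)$ is a metric space, $\lambda>0$ is fixed, and
$$k(x,y)=\exp(-\lambda d(x,y)^2).$$
The letter $C$ denotes constants which may change from line to line. They may depend on $\lambda$, on the space and on the sampling law, but not on the number of points. The result we strengthen is the following.
\begin{theorem}[Da Costa, Mostajeran and Ortega \cite{dmo}]\label{old}
For every $\lambda>0$, some finite subset of the unit circle $S^1$, with its intrinsic metric, has $\nu(K_N)\ge1$.
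\end{theorem}
On the real line the kernel is PD, as the familiar expansion
\begin{equation}\label{features}
e^{-\lambda(s-t)^2}=\sum_{j\ge0}\phi_j(s)\phi_j(t),\qquad \phi_j(t)=\frac{(2\lambda)^{j/2}}{\sqrt{j!}}\,t^je^{-\lambda t^2},
\end{equation}
shows. Its Gram matrices at distinct points are invertible. On a bounded interval, $|\phi_j|\le C^j/\sqrt{j!}$.

Determinants formed from this kernel lead to exponential polynomials. Put
$$I=[0,\pi],\qquad \|f\|=\max_I|f|,\qquad \rho=\pi+1+1/\lambda.$$
Let $\mathcal E_n$ be the set of entire functions annihilated by some operator $(\partial-a_1)\cdots(\partial-a_n)$ with complex $a_i$ of modulus at most $2\lambda(\rho+\pi)$. We call $f\in\mathcal E_n$ real if it is real on $\R$ and the $a_i$ can be taken real. By Rolle's theorem, such an $f\not\equiv0$ has fewer than $n$ real zeros. We quote the following inequality.
\begin{theorem}[Tur\'an--Nazarov \cite{nazarov}]\label{nazarov}
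There is an absolute constant $A$ such that, for $f(t)=\sum_{i=1}^nc_ie^{a_it}$ with $c_i,a_i\in\mathbb C$, any bounded interval $J$ and any $E\subset J$ of positive measure,
$$\sup_J|f|\le e^{|J|\max_i|\operatorname{Re}a_i|}\left(\frac{A|J|}{|E|}\right)^{n-1}\sup_E|f|.$$
\end{theorem}
Letting exponents coalesce extends the inequality to all of $\mathcal E_n$.
\begin{corollary}
For nonzero $f\in\mathcal E_n$ and $s\ge0$,
\begin{align}
\big|\{t\in I:|f(t)|\le e^{-s}\|f\|\}\big|&\le Ce^{-s/n},\label{remez}\\
\max_{|z|\le\rho}|f(z)|&\le C^n\|f\|.\label{disc}
\end{align}
\end{corollary}
\begin{proof}
For (\ref{remez}), take $E$ to be the set on the left. For (\ref{disc}), let $m(r)=\max_{|z|\le r}|f|$. Theorem \ref{nazarov} on rays from $0$ gives $m(2\rho)\le C^nm(\rho)$. The two-constants theorem in the disc of radius $2\rho$ slit along $I$ gives $m(\rho)\le\|f\|^\theta m(2\rho)^{1-\theta}$, where $\theta>0$ depends only on $\rho$. Combine the two. \qed
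\end{proof}

\section{The Gaussian kernel on the circle}
For a probability measure $\mu$ with a density on $S^1$, put
$$\depth(\mu)=\min\{\mu(A):A\text{ is a half circle}\}\in[0,1/2].$$
This is Tukey's halfspace depth \cite{tukey} of the centre of the circle.
\begin{theorem}\label{circle}
Let $x_1,x_2,\dots$ be independent points of $S^1$ with an absolutely continuous law $\mu$. For every $\lambda>0$,
$$\lim_{N\to\infty}\frac{\nu(K_N)}{N}=\depth(\mu)\qquad\text{almost surely.}$$
\end{theorem}
\begin{proof}
Identify $S^1$ with $[-\pi,\pi)$ so that $\mu([-\pi,0))=\depth(\mu)$. Call a sample point red if it lies in $[0,\pi)$ and blue otherwise, and let $B$ be the number of blue points. The red points are isometric to a subset of $\R$, so $\nu(K_N)\le B$ by Proposition \ref{basic} (ii). By Proposition \ref{basic} (iv), it is enough to prove
\begin{equation}\label{goal}
\E\big[B-\nu(K_N)\big]=o(N).
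\end{equation}
If $\mu$ is changed by $\epsilon$ in total variation, then $\depth(\mu)$ changes by at most $\epsilon$, and so does $\E\,\nu(K_N)/N$, by coupling. So we may assume that the density is bounded. We may also assume that $\depth(\mu)>0$ and that $N$ is large.

\medskip\noindent\emph{The sample as a word.}
Give a red point $x$ the position $x\in I$ and a blue point $x$ the position $x+\pi\in I$. Ordered by position, the sample forms a word in red and blue letters. Let $m=\lceil N^{2/3}\rceil$, and attach $m$ extra red letters to each end of the word. The extra letters receive independent uniform positions in $I$, which have no bearing on their place in the word. Write $t_p$ for the position of a letter $p$ and $\prec$ for the order of the word. Let $n=N+2m$, let $R=n-B$ be the number of red letters, and let $h=R-B$.

Let $\mathcal B$ be the event that every initial segment and every final segment of the word has at least as many red letters as blue ones. Among the sample letters with position below $t$, the excess of red over blue is the number of points in the half circle $[t-\pi,t)$ minus $B$. Among the other sample letters, it is the number of points in the opposite half circle minus $B$. Both have nonnegative mean, since $[-\pi,0)$ is a half circle of least measure. Their fluctuations are $o(m)$ in probability, uniformly in $t$, by the Dvoretzky--Kiefer--Wolfowitz inequality. Hence $\mathbb P(\mathcal B)\to1$.

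Put $\psi_j(t)=\phi_j(t+\pi)-\phi_j(t-\pi)$. For red letters $p,p'$ and blue letters $q,q'$, define
\begin{gather*}
G_{pp'}=\sum_j\phi_j(t_p)\phi_j(t_{p'}),\qquad G'_{qq'}=\sum_j\phi_j(t_q)\phi_j(t_{q'}),\\
H_{qq'}=\sum_j\psi_j(t_q)\psi_j(t_{q'}),\qquad S_{pq}=\one_{q\prec p}\sum_j\phi_j(t_p)\psi_j(t_q).
\end{gather*}
By (\ref{features}),
\begin{equation}\label{S}
S_{pq}=\one_{q\prec p}\big(e^{-\lambda(t_p-t_q-\pi)^2}-e^{-\lambda(t_p-t_q+\pi)^2}\big).
\end{equation}
A red and a blue sample point are at distance $\pi-|t_p-t_q|$ on the circle, and at distance $t_p-t_q+\pi$ in $[-\pi,\pi)\subset\R$. So $K_N$ is obtained from the Gram matrix of the sample in $\R$ by adding $S_{pq}$ to the red--blue entries. A positive semidefinite $2\times2$ block matrix is at most twice its block diagonal. Therefore $K_N$ is bounded above by the principal submatrix of $\left(\begin{smallmatrix}2G&S\\S^T&2G'\end{smallmatrix}\right)$ indexed by the sample. We will want the same functions $\psi_j$ in all the blue entries, and the next lemma allows this.

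\begin{lemma}\label{GH}
There is a constant $C_0$ such that $G'\preceq e^{C_0n}H$.
\end{lemma}
\begin{prooflem}
Let $\Gamma$ be the centred normal law of variance $2\lambda$. For a real vector $c$, put $P(\omega)=\sum_qc_qe^{it_q\omega}$. Then
$$c^TG'c=\int|P|^2\,d\Gamma,\qquad c^THc=\int4\sin^2(\pi\omega)|P|^2\,d\Gamma.$$
The set where $|\omega|\le\sqrt n$ and $\sin^2(\pi\omega)\ge1/2$ has length at least $\sqrt n/2$, and the density of $\Gamma$ is at least $e^{-Cn}$ on it. By Markov's inequality, $|P|^2\le e^{Cn}c^THc$ on a subset of length at least $\sqrt n/4$. Theorem \ref{nazarov}, with imaginary exponents, now gives
$$|P(\omega)|^2\le e^{Cn}\big(1+|\omega|/\sqrt n\big)^{2n}c^THc\le e^{Cn+2\sqrt n|\omega|}\,c^THc$$
for all real $\omega$. Integrate against $\Gamma$.
\end{prooflem}

In particular $G$ and $H$ are almost surely invertible. On $\mathcal B$ we have $R\ge B$. Let $\sigma_1,\dots,\sigma_B$ be the singular values of $G^{-1/2}SH^{-1/2}$. Since $\nu$ is invariant under congruence, Proposition \ref{basic} (i)--(iii) give
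\begin{equation}\label{Q}
\nu(K_N)\ge B-2m-Q,\qquad Q=\#\{i:\sigma_i^2\le4e^{C_0n}\}.
\end{equation}
To bound $Q$, let $\Phi$ be the $R\times h$ matrix $\big(\phi_l(t_p)\big)$, with $p$ red and $0\le l<h$. For $T>0$, consider
$$Z(T)=\det\begin{pmatrix}TG&S\\-S^T&H\end{pmatrix},\qquad \Delta=\det\big(S\;\big|\;\Phi\big).$$
The two Schur complements, together with $\Phi\Phi^T\preceq G$, give
\begin{align*}
Z(T)&=T^h\det G\,\det H\prod_{i=1}^B(T+\sigma_i^2),\\
Z(T)&\ge\det H\,\det\big(T\Phi\Phi^T+SH^{-1}S^T\big)=T^h\Delta^2.
\end{align*}
Letting $T\to0$ shows that $\det G\det H\prod_i\sigma_i^2\ge\Delta^2$. So, if $\Delta\ne0$,
\begin{equation}\label{ratio}
\left(\frac{T}{4e^{C_0n}}\right)^{Q}\le\prod_{i=1}^B\left(1+\frac T{\sigma_i^2}\right)\le\frac{Z(T)}{T^h\Delta^2}.
\end{equation}
We will bound $Z(T)$ from above and $\Delta^2$ from below in terms of one combinatorial weight, which then cancels.

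\medskip\noindent\emph{The weight.}
A labelling $\alpha$ assigns a nonnegative integer to each letter. Call it alternating if, for each $j$, the letters with label $j$ alternate in colour. Put
$$n_l(\alpha)=\#\{p:\alpha(p)\ge l\},\qquad w(\alpha)=\prod_p(\alpha(p)!)^{-1/2}=\prod_{l\ge1}l^{-n_l(\alpha)/2}.$$
The next lemma is a discrete form of the classical minimality of the Skorokhod reflection of a path in an interval.

\begin{lemma}\label{greedy}
On $\mathcal B$ there is an alternating labelling $\alpha_*$, with set of labels $\{0,\dots,h-1\}$, such that the first and last letters with each label are red, and $n_l(\alpha_*)\le n_l(\alpha)$ for every alternating $\alpha$ and every $l\ge1$.
\end{lemma}
\begin{prooflem}
Take switches numbered $0,1,2,\dots$, all off, and read the word from left to right. A red letter turns on the lowest switch that is off, and a blue letter turns off the lowest switch that is on. Label each letter by the switch it uses. On $\mathcal B$ the excess of red over blue stays in $[0,h]$ and ends at $h$. So the rule can always be applied, it uses only the switches $0,\dots,h-1$, and these all finish on. It remains to prove the inequality, for $1\le l<h$.

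Call a letter high if $\alpha_*\ge l$ on it. The first and last high letters are red. The first $l$ switches are all on at a high red letter, and all off at a high blue letter. Cut the word after each high letter for which the next high letter has the other colour. In each segment the high letters have a single colour. If it is red, the first $l$ switches go from all off to all on during the segment, and if it is blue they do the reverse. So in the segment this colour outnumbers the other by $l$ plus the number of high letters. For any alternating $\alpha$, the letters with $\alpha<l$ contribute at most $l$ to this difference. Hence each segment has at least as many letters with $\alpha\ge l$ as it has high letters.
\end{prooflem}

Write $w_*=w(\alpha_*)$. Each label below $h$ has one more red letter than blue, so
\begin{equation}\label{wstar}
w_*=\prod_{l<h}(l!)^{-1/2}\prod_{q\text{ blue}}\frac1{\alpha_*(q)!}.
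\end{equation}

\begin{lemma}\label{upper}
On $\mathcal B$, for every integer $r\ge1$ and $T=(r!)^{1/4}$, we have $Z(T)\le e^{Cn^2}w_*^2\,T^{h+r+1}$, with $C$ independent of $r$.
\end{lemma}
\begin{prooflem}
Let $f_j(p)$ be $\phi_j(t_p)$ or $\psi_j(t_p)$ according as $p$ is red or blue. The entries of the matrix defining $Z(T)$ are $W_{pp'}\sum_jf_j(p)f_j(p')$. Here $W$ equals $T$ on red--red pairs and $1$ on blue--blue pairs, and $W_{pq}=-W_{qp}=\one_{q\prec p}$ for $p$ red and $q$ blue. Expanding the determinant gives an absolutely convergent sum over pairs of labellings,
$$Z(T)=\sum_{\alpha,\beta}\det W^{\alpha\beta}\prod_pf_{\alpha(p)}(p)f_{\beta(p)}(p),\qquad W^{\alpha\beta}_{pp'}=W_{pp'}\one_{\alpha(p)=\beta(p')}.$$
Let $\alpha'$ equal $\alpha$ on red letters and $\beta$ on blue letters, and let $\beta'$ be the opposite combination. If $\alpha'$ is not alternating, then $W^{\alpha\beta}$ has two equal red rows or two equal blue columns. If $\beta'$ is not alternating, it has two equal red columns or two equal blue rows. So only terms with $\alpha'$ and $\beta'$ alternating contribute.

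Let $c(\alpha')$ be the number of labels used by $\alpha'$. The coefficient of $T$ in $W^{\alpha\beta}$ is a matrix of rank at most $c(\alpha')$. So $\det W^{\alpha\beta}$ is a polynomial in $T$ of degree at most $c(\alpha')$, and the absolute values of its coefficients sum to at most $n!$. Therefore
$$Z(T)\le n!\,\Xi(T)\,\Xi(1),\qquad \Xi(T)=\sum_{\alpha\text{ alternating}}T^{c(\alpha)}w(\alpha)\prod_pC^{\alpha(p)+1}.$$
For alternating $\alpha$, put $e_p=\max(\alpha(p)-h,0)$. By Lemma \ref{greedy},
$$w(\alpha)\le w_*\prod_{l>h}(l-h)^{-n_l(\alpha)/2}=w_*\prod_p(e_p!)^{-1/2}.$$
If the $e_p$ take $s$ distinct positive values, then $c(\alpha)\le h+1+s$ and
$$T^s\prod_p(e_p!)^{-1/4}\le\prod_{i=1}^s\frac{T}{(i!)^{1/4}}\le T^r.$$
Summing over each label separately, we obtain
$$\Xi(T)\le w_*T^{h+1+r}\,C^{(h+1)n}\Big(h+\sum_{e\ge0}\frac{C^e}{(e!)^{1/4}}\Big)^n\le e^{Cn^2}w_*T^{h+1+r}.$$
The case $r=1$ gives $\Xi(1)\le e^{Cn^2}w_*$.
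\end{prooflem}

\noindent\emph{The lower bound for $\Delta$.}
The position of a letter enters $\Delta$ in two ways: through the smooth factors, and through the order $\prec$. The following lemma lets us separate them. A logarithmic ratio involving an identically zero function is read as $0$.

\begin{lemma}\label{piecewise}
Let $s_1,\dots,s_n\in I$, let $f_0\in\mathcal E_{2n}$ and $g_1,\dots,g_n\in\mathcal E_2$ be real, and for $t\in I$ put $u_t=f_0+\sum_{j:\,s_j<t}g_j$. Then, for $n\ge3$,
$$\int_I\log\frac{\|u_t\|}{|u_t(t)|}\,dt\le Cn\log\log n.$$
\end{lemma}
\begin{prooflem}
First let $f\in\mathcal E_{4n}$ be real and nonzero, and let $y\ge2$. By (\ref{remez}), the set where $|f|\le y^{-4n}\|f\|$ has measure at most $C/y$. Since $I$ splits into at most $8n$ intervals on which $|f|$ is monotone, the integral of $|f'/f|$ over the rest of $I$ is at most $32n^2\log y$. So $|f'/f|>y$ on a set of measure at most $Cn^2y^{-1}\log y$. If $f$ is instead given by a possibly different real element of $\mathcal E_{4n}$ on each of $n+1$ intervals, this bound is multiplied by $n+1$. Integrating it gives, for such a piecewise $f$,
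\begin{equation}\label{logder}
\int_I\log^+|f'/f|\le C\log n.
\end{equation}

Let $b=\lceil n/\log n\rceil$. Cut $I$, at some of the $s_j$, into at most $1+\log n$ windows, each with at most $b$ of the $s_j$ in its interior. For each window choose an operator $(\partial-a_1)\cdots(\partial-a_{2b})$, with real $|a_i|\le C$, that annihilates the corresponding $g_j$. For $t$ inside the window, put
$$u^0_t=u_t,\qquad u^i_t=(\partial-a_i)u_t^{i-1},\qquad \ell_i(t)=\log\frac{\|u^i_t\|}{|u^i_t(t)|}.$$
All the $u_t^i$ are real elements of $\mathcal E_{4n}$. Solving the first order equation from the point $t$ gives $\|u_t^{i-1}\|\le C\max\big(|u_t^{i-1}(t)|,\|u_t^i\|\big)$. Hence
$$\ell_{i-1}(t)\le C+\ell_i(t)+\log^+\big|u_t^i(t)/u_t^{i-1}(t)\big|$$
for almost all $t$. By (\ref{logder}), $\int_I\ell_0\le Cb\log n+\int_I\ell_{2b}$. Within a window, the function $u_t^{2b}$ does not depend on $t$. So (\ref{remez}) gives $|\{\ell_{2b}>s\}|\le C(\log n)e^{-s/(4n)}$, and therefore $\int_I\ell_{2b}\le Cn\log\log n$.
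\end{prooflem}

\begin{lemma}\label{lower}
$\E\big[\one_{\mathcal B}\log^+(w_*/|\Delta|)\big]\le Cn^2\log\log n$.
\end{lemma}
\begin{prooflem}
Condition on the colours of the sample points, assuming $R\ge B$, and index rows and columns in an order that does not depend on the positions. The positions are then independent, with densities bounded by $C$. Introduce a variable $\xi_p$ for each letter and put
$$F(\xi)=\det\Big(\,\one_{q\prec p}\,2e^{2\lambda\xi_p\xi_q}\sinh\big(2\pi\lambda(\xi_p-\xi_q)\big)\;\Big|\;\xi_p^{\,l}\,\Big).$$
The rows are indexed by the red $p$, and the columns by the blue $q$ and by $0\le l<h$. The order $\prec$ is always that of the original word. Taking row and column factors out of (\ref{S}) and $\Phi$, we find, with $t=(t_p)_p$,
\begin{equation}\label{DF}
|\Delta|\ge e^{-Cn^2}|F(t)|\prod_{l<h}(l!)^{-1/2}.
\end{equation}
When the other variables have modulus at most $\rho$, $F$ belongs to $\mathcal E_{2n}$ in each variable.

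We first compare $F(t)$ with $\max_{I^n}|F|$. Let $t'$ be uniform in $I^n$ and independent of $t$. Replace the arguments $t_p$ of $F$ by $t'_p$ one at a time. At the step for a letter $p$, condition on the coordinates of $t$ and $t'$ belonging to the other letters, and expand along the row or column of $p$. The cofactors do not involve $t_p$, either as an argument or through $\prec$. So the values before and after the step are $u_{t_p}(t_p)$ and $u_{t_p}(t'_p)$, for a family $u$ as in Lemma \ref{piecewise}. The $s_j$ are the positions of the sample letters of the other colour, and for an extra letter all the $g_j$ vanish. The step therefore multiplies $|F|$ by at most $e^Y$, where $Y\ge0$ and $\E Y\le Cn\log\log n$.

Next, given $t$, choose a point of $I^n$ where $|F|$ is largest, and replace its coordinates by those of $t'$ one at a time. By (\ref{remez}), each step divides $|F|$ by at most $e^Y$, where $Y\ge0$ and $\E Y\le Cn$. Together, the two procedures give
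\begin{equation}\label{typical}
\max_{I^n}|F|\le e^{Y}|F(t)|,\qquad Y\ge0,\qquad\E Y\le Cn^2\log\log n.
\end{equation}

It remains to bound the maximum from below on $\mathcal B$. Applying (\ref{disc}) in each variable gives $|F|\le e^{Cn^2}\max_{I^n}|F|$ on the polydisc of radius $\rho$. Take $|\xi_p|\le1$ for red $p$, and $\xi_q=\eta_q-\pi$ with $|\eta_q|\le1$ for blue $q$. Add $i\tau$ to all the red variables, where $0\le\tau\le1/\lambda$. This keeps us in the polydisc. The last $h$ columns undergo a triangular transformation of determinant $1$. With $z=e^{2\pi i\lambda\tau}$, the entry $(p,q)$ becomes
$$\one_{q\prec p}\,e^{2i\lambda\tau\xi_q}\Big(z\,e^{-2\pi\lambda\xi_q}e^{2\lambda\xi_p\eta_q}-z^{-1}e^{2\pi\lambda\xi_q}e^{2\lambda\xi_p(\xi_q-\pi)}\Big).$$
Remove the column factors $e^{2i\lambda\tau\xi_q}$, and extract the coefficient of $z^B$ by averaging over $|z|=1$. This shows that
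$$F_*(\xi,\eta)=\det\big(\,\one_{q\prec p}\,e^{2\lambda\xi_p\eta_q}\;\big|\;\xi_p^{\,l}\,\big)$$
is bounded by $e^{Cn^2}\max_{I^n}|F|$ on the unit polydisc. By Cauchy's estimate, so is each of its Taylor coefficients. The coefficient of $\prod_p\xi_p^{\alpha_*(p)}\prod_q\eta_q^{\alpha_*(q)}$ is
$$\prod_{q\text{ blue}}\frac{(2\lambda)^{\alpha_*(q)}}{\alpha_*(q)!}\;\det\big(\,\one_{q\prec p}\one_{\alpha_*(p)=\alpha_*(q)}\;\big|\;\one_{\alpha_*(p)=l}\,\big).$$
The last matrix splits into one block for each label. The letters with a given label alternate and begin and end with red. So each block, with its column of ones placed first, is triangular with unit diagonal, and the determinant is $\pm1$. Hence $\max_{I^n}|F|\ge e^{-Cn^2}\prod_q1/\alpha_*(q)!$. Combine this with (\ref{wstar}), (\ref{DF}) and (\ref{typical}).
\end{prooflem}

We can now finish. By Lemma \ref{lower}, $\Delta\ne0$ almost surely on $\mathcal B$. Fix $\epsilon>0$ and take $r=\lceil\epsilon n\rceil$ in Lemma \ref{upper}, so that $\log T\sim\frac\epsilon4n\log n$. Taking logarithms and expectations in (\ref{ratio}),
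$$\E[\one_{\mathcal B}Q]\le\frac{(r+1)\log T+Cn^2\log\log n}{\log T-C_0n-\log4}=\epsilon n+o(n).$$
Since $\epsilon$ is arbitrary, $m=o(N)$ and $\mathbb P(\mathcal B)\to1$, the estimate (\ref{Q}) gives (\ref{goal}). \qed
\end{proof}

Any $N$ points of $S^1$ have at least half of their number in some half circle, so $\nu(K_N)\le N/2$ always. By Theorem \ref{circle}, this bound is asymptotically attained by every antipodally symmetric density. Antipodal pairs are not needed for a positive limit: the uniform law on three short equal arcs, centred at the vertices of an equilateral triangle, gives $1/3$.

\begin{corollary}
If a circle of some radius embeds isometrically in $X$, then for every $\lambda>0$ there are $N$-point subsets of $X$ with $\nu(K_N)=N/2-o(N)$.
\end{corollary}
\begin{proof}
Rescaling the circle only changes $\lambda$. Apply Theorem \ref{circle} to the uniform law. \qed
\end{proof}

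\section{The Gaussian kernel on manifolds with a cut point}
On a manifold, the embedded circle can be dispensed with. In this section $M$ is a smooth, connected, complete Riemannian manifold of dimension $D\ge1$ in which some geodesic has a cut point. Every closed connected manifold of positive dimension is of this kind. We use the standard properties of cut and conjugate points in \cite{docarmo}.

\begin{theorem}\label{half}
For every $\lambda>0$ and every $N$, there are $N$ points of $M$ with $\nu(K_N)\ge N/2-C\sqrt N$. They can be chosen on a single geodesic.
\end{theorem}
\begin{proof}
Let $\gamma$ be a unit speed geodesic along which $\gamma(0)$ has a cut point. For $s$ near $0$, let $\gamma(c(s))$, with $c(s)>s$, be the cut point of $\gamma(s)$. The function $c$ is continuous and nondecreasing. It is injective, because $\gamma(s)$ is the cut point of $\gamma(c(s))$ along the reversed geodesic. We need a quantitative form of the usual argument that geodesics stop minimising.

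\begin{lemma}\label{shortcut}
There are a compact interval $J$ of positive length and $a>0$ such that, for $s\in J$ and $0<\eta\le a$,
$$d\big(\gamma(s),\gamma(c(s)+\eta)\big)\le c(s)+\eta-s-a\eta^3.$$
\end{lemma}
\begin{prooflem}
Suppose first that $\gamma(s_0)$ and $\gamma(c(s_0))$ are not conjugate along $\gamma$, for some $s_0$. The same is true for nearby $s$, so a second minimising geodesic joins $\gamma(s)$ to $\gamma(c(s))$. The map $(x,v)\mapsto(x,\exp_xv)$ is injective near a non-conjugate vector. Hence the angle between the two geodesics at $\gamma(c(s))$ is bounded below for $s$ near $s_0$. Follow the second geodesic, continue along $\gamma$ for time $\eta$, and cut the corner. This saves a fixed multiple of $\eta$.

Otherwise the two points are conjugate for all $s$ in an interval $J$. Let $Y$ be a Jacobi field on $[s,c(s)]$ that vanishes at both ends and has $|Y'(c(s))|=1$, extended by zero to $[s,c(s)+\eta]$. Let $W$ be the parallel field through $-Y'(c(s))$, multiplied by $\max(0,1-|t-c(s)|/\eta)$. For small $\eta$ the index form satisfies
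$$\mathcal I(Y,Y)=0,\qquad\mathcal I(Y,W)=-1,\qquad\mathcal I(W,W)\le3/\eta.$$
So $V=Y+\eta W/3$ has $\mathcal I(V,V)\le-\eta/3$, while $V$ and $V'$ are bounded uniformly in $s$ and $\eta$. With $L=c(s)+\eta-s$, the integral of the squared speed of $t\mapsto\exp_{\gamma(t)}(uV(t))$ is therefore at most $L-u^2\eta/3+C|u|^3$. Take $u$ to be a small fixed multiple of $\eta$ and apply the Cauchy--Schwarz inequality.
\end{prooflem}

Shrink $J$ so that it lies to the left of $c(J)$ and $\gamma$ is minimising on each of these intervals. Let $n=\lfloor N/2\rfloor$, which we may assume is large. Choose $s_1<\dots<s_{n+1}$ in $J$ with the $c(s_i)$ spaced by $\eta=|c(J)|/n$, and put $t_i=c(s_{i+1})$. The Gram matrix of the $2n$ points $\gamma(t_i)$, $\gamma(s_j)$, $1\le i,j\le n$, is
$$G+\begin{pmatrix}0&S\\S^T&0\end{pmatrix},\qquad S_{ij}=k\big(\gamma(t_i),\gamma(s_j)\big)-e^{-\lambda(t_i-s_j)^2},$$
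where $G$ is the Gram matrix of the $t_i$ and $s_j$ in $\R$. If $j>i$ then $t_i\le c(s_j)$, so $S_{ij}=0$. By Lemma \ref{shortcut}, $S_{ii}\ge1/(Cn^3)$. Thus $\det S\ge(Cn^3)^{-n}$, and every singular value of $S$ is at most $n$.

Truncate (\ref{features}) after $r=\lceil\sqrt n\rceil$ terms. This gives $G\preceq G_0+\epsilon\,\mathrm{Id}$, where $G_0$ has rank at most $r$ and $\epsilon=nC^r/r!\le n^{-\sqrt n/4}$. If $Q$ singular values of $S$ are at most $\epsilon$, then $(Cn^3)^{-n}\le\epsilon^Qn^n$, so $Q\le C\sqrt n$. By Proposition \ref{basic}, the Gram matrix has at least $n-Q-r$ negative eigenvalues. If $N$ is odd, add any further point of $\gamma$. \qed
\end{proof}

The circle shows that the constant $1/2$ cannot be increased in general. The points above were chosen carefully, but a linear number of negative eigenvalues also occurs for random data.

\begin{theorem}\label{random}
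Let $x_1,x_2,\dots$ be independent points of $M$ whose law $\mu$ has a continuous positive density. For every $\lambda>0$ there is $c>0$ such that $\liminf_N\nu(K_N)/N\ge c$ almost surely.
\end{theorem}
\begin{proof}
We begin by finding a place where the singularity of $k$ has a simple form. A cut point of $y$ is called a cleave point if it is joined to $y$ by exactly two minimising geodesics and is conjugate to $y$ along neither. We use the known fact that the other cut points of $y$ form a set of zero $(D-1)$-dimensional Hausdorff measure; see \cite[Theorem 2.2 and Section 2.4]{angulo}. In the absence of cleave points, our argument follows ideas from Warner's study of the regular conjugate locus \cite{warner}, from the theory of Blaschke manifolds \cite{besse}, and from the completeness of nullity foliations \cite{ferus}.

\begin{lemma}\label{cone}
There are distinct points $x_*,y_*\in M$, an integer $m\ge0$ and a smooth map $\Psi$ into $\R^{m+1}$, defined near $(x_*,y_*)$ and vanishing there, such that $\Psi$ is a submersion in each of its two variables separately and
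$$k=k_0(x,y)+|\Psi|+|\Psi|^2\,k_1\big(x,y,|\Psi|,\Psi/|\Psi|\big).$$
Here $k_0$ is smooth, and $k_1$ is smooth in its four arguments, up to $|\Psi|=0$.
\end{lemma}
\begin{prooflem}
Suppose that some $y_*$ has a cleave point $x_*$. Near $(x_*,y_*)$ we have $k=\max(k',k'')$, with one smooth function for each geodesic. Take $k_0=(k'+k'')/2$, $\Psi=(k'-k'')/2$ and $k_1=0$. Both partial gradients of $\Psi$ are nonzero, because the two geodesics have different velocities at each end.

Now suppose that there are no cleave points. Each cut locus is then a closed set of zero $(D-1)$-dimensional measure, so its complement in any coordinate ball is connected and dense. It follows that every geodesic with a cut point has a conjugate point there. Indeed, otherwise $\exp_y$ maps a neighbourhood of some tangent cut vector diffeomorphically onto a ball. The preimage of the complement of the cut locus is then connected and avoids the tangent cut locus, yet has points on both sides of it.

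Let $\tau$ be the cut time on the unit tangent bundle. Let $m\ge1$ be the least multiplicity of the conjugate point at time $\tau(v)$, over all $v$ with $\tau(v)<\infty$. The set $\Omega$ where this minimum is attained is open. For $v\in\Omega$, the Jacobian $j(t,v)$ of $\exp$ at $tv$ vanishes to order exactly $m$ at $t=\tau(v)$. So $\tau$ is smooth on $\Omega$, by the implicit function theorem applied to $\partial_t^{m-1}j$.

For $v\in\Omega$ based at $y$, put $E_y(v)=\exp_y(\tau(v)v)$ and let $\zeta(v)$ be the final velocity. Then
\begin{equation}\label{dE}
dE_y(w)=d\tau(w)\,\zeta+Y_w(\tau),
\end{equation}
where $Y_w$ is the normal Jacobi field with $Y_w(0)=0$ and $Y_w'(0)=w$. So $dE_y$ has rank $D-m$ if its image contains $\zeta$, and rank $D-m-1$ otherwise. The first case is an open condition. If it occurred, the image of $E_y$ would locally be a submanifold on which $d(\cdot,y)$ has gradient $\zeta$, by (\ref{dE}). The endpoint would then determine $v$. So $E_y$ would be an immersion and the cut locus would contain a hypersurface, which is impossible.

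Thus $E(v)=(E_y(v),y)$ has constant rank $2D-m-1$ on $\Omega$. Let $L$ be a connected component of a nonempty fibre $E^{-1}(x_*,y_*)$. By the constant rank theorem, the images of small neighbourhoods of the points of $L$ all define the same germ of a submanifold $\Sigma$ at $(x_*,y_*)$. Its slices $\Sigma_y=\{x:(x,y)\in\Sigma\}$ have codimension $m+1$ in $M$, and $d$ is smooth on $\Sigma$. Let $\chi$ be the gradient of $d(\cdot,y)$ along $\Sigma_y$. By (\ref{dE}), $\zeta$ has tangential component $\chi$, and $|\chi|<1$. The unit vectors with tangential component $\chi$ form a bundle $\mathcal S$ of $m$-spheres over $\Sigma$, of dimension $2D-1$. Near $L$, the map $\Theta=(E,\zeta)$ takes values in $\mathcal S$ and has a smooth left inverse, given by flowing backwards for time $d$. So it is a local diffeomorphism, and $\Theta(L)$ is open in the sphere over $(x_*,y_*)$.

We claim that $\Theta(L)$ is also closed. Take any point of that sphere and vary $(x,\zeta)$ within $\mathcal S$, keeping $y_*$ fixed. The unit speed geodesics $t\mapsto\exp_x\big((t-d(x,y_*))\zeta\big)$ produce Jacobi fields. At $t=d(x_*,y_*)$ such a field equals $\dot x-\langle\dot x,\chi\rangle\zeta$. This vanishes only if $\dot x=0$, in which case the derivative of the field is $\dot\zeta$. So the fields form a space of dimension $D-1$, and those vanishing at this time form a subspace of dimension $m$. At points of $\Theta(L)$ all the fields vanish at $t=0$. By continuity they also do so at a limit point of $\Theta(L)$, and they are then all the normal Jacobi fields vanishing at $0$. The limiting geodesic is therefore minimising, with a conjugate point of multiplicity $m$ at its end. Its initial vector lies in $\Omega$, and hence in $L$. This proves the claim.

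Since $m\ge1$, $\Theta(L)$ is the whole sphere. By compactness, after shrinking $\Sigma$, every element of $\mathcal S$ is the final velocity of a minimising geodesic. Put $a=(1-|\chi|^2)^{1/2}$. For $\sigma\in\Sigma_y$, a unit normal $\omega$ at $\sigma$, and small $s\ge0$, we get
$$x=\exp_\sigma\big(s(a\omega-\chi)\big)\quad\Longrightarrow\quad d(x,y)=d(\sigma,y)-s.$$
In Fermi coordinates about $\Sigma_y$, taken with a smooth orthonormal normal frame, $x$ has foot point $\sigma'=\sigma-s\chi+O(s^2)$ and normal coordinate $z=sa\omega+O(s^2)$. Since $z/s$ is smooth and nonzero, $(\sigma,y,s,\omega)\mapsto(\sigma',y,|z|,z/|z|)$ is a diffeomorphism near $s=0$, up to the boundary. So $d(x,y)$ is smooth in the latter variables, and
$$d(x,y)=d(\sigma',y)-a(\sigma',y)|z|+O(|z|^2).$$
This gives the stated form, with $k_0=k(\sigma',y)$ and $\Psi=2\lambda\,a(\sigma',y)\,d(\sigma',y)\,k_0\,z$. Clearly $\Psi$ is a submersion in $x$. Finally, let $s\to0$ with $(\sigma,y)=(x_*,y_*)$. Then $\nabla_yk$ tends to $\nabla_yk_0+\nabla_y\langle\omega,\Psi\rangle$. This limit is a fixed nonzero multiple of the initial velocity of the geodesic, so it differs for $\omega$ and $-\omega$. Hence $\nabla_y\langle\omega,\Psi\rangle\ne0$ for all $\omega$, and $\Psi$ is a submersion in $y$.
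\end{prooflem}

Take small disjoint coordinate balls $U\ni x_*$ and $V\ni y_*$, and a smaller concentric ball $U'\subset U$. We write $|A|$ for the coordinate volume of a set $A$. Choose a direction $e$ in the $x$ variable with $w=\partial_e\Psi(x_*,y_*)\ne0$. For $x\in U'$, $y\in V$ and small $r>0$, consider the finite difference
$$\delta_r(x,y)=\sum_{l=0}^{m+2}(-1)^l\binom{m+2}{l}k(x+lre,y).$$
The kernel is Lipschitz, and by Lemma \ref{cone} its derivatives of order $m+2$ are $O(|\Psi|^{-m-1})$. So $|\delta_r|\le Cr\min\big(1,(r/|\Psi|)^{m+1}\big)$. Since $\Psi$ is a submersion in each variable,
\begin{equation}\label{L2}
\int_{U'}\delta_r(x,y)^2\,dx\le Cr^{m+3},\qquad\int_V\delta_r(x,y)^2\,dy\le Cr^{m+3}.
\end{equation}
If $\Psi(x,y)=rz$ with $z$ bounded, the same lemma gives
$$\frac{\delta_r(x,y)}r=\sum_{l=0}^{m+2}(-1)^l\binom{m+2}l\big|z+l\,\partial_e\Psi(x,y)\big|+O(r).$$
The sum equals $2|w|$ when $z=-w$ and $\partial_e\Psi=w$. Shrink $U'$ and then $V$. Since $\Psi$ is a submersion in $x$, we obtain $a>0$ such that, for all $y\in V$ and small $r$, the set $A(y)=\{x\in U':|\delta_r(x,y)|\ge ar\}$ satisfies
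$$ar^{m+1}\le|A(y)|\le Cr^{m+1}.$$
The upper bound here comes from (\ref{L2}).

Let $n=\lfloor N\min(\mu(U),\mu(V))/2\rfloor$. Let $u_1,\dots,u_n$ and $y_1,\dots,y_n$ be the first $n$ terms of the sequence $(x_i)$ that fall in $U$ and in $V$. They are independent, with the conditional laws, and with probability tending to $1$ they are among the first $N$ terms. Define $r$ by $r^{m+1}=\theta/n$, where $\theta$ is a small constant, and put
$$A_j=\Big\{x\in A(y_j):\sum_{i\ne j}\delta_r(x,y_i)^2\le(ar/4)^2\Big\}.$$
These sets are disjoint. For fixed $x$, by (\ref{L2}) and Markov's inequality, the condition on the sum fails with probability at most $C\theta\le1/2$, independently of $y_j$. So $\sum_j|A_j|$ has mean at least $a\theta/2$, and it never exceeds $C\theta$. With probability bounded away from zero, it is therefore at least $a\theta/4$. Fix such $y_1,\dots,y_n$, and write $\kappa(x)=\big(k(x,y_j)\big)_j\in\R^n$.

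Let $P$ be any orthogonal projection of $\R^n$ whose kernel has dimension at most $\epsilon n$. Considering its trace, we see that all but $2\epsilon n$ of the standard basis vectors have $|Pe_j|\ge1/2$. For these $j$ and $x\in A_j$, the image under $P$ of $\big(\delta_r(x,y_i)\big)_i$ has norm at least $ar/4$. So $|P\kappa(x+lre)|\ge2^{-m-4}ar$ for some $0\le l\le m+2$. As $r\ge\theta/n$, there is a constant $a'>0$ such that
$$\big|\{x\in U:|P\kappa(x)|\ge a'/n\}\big|\ge\frac{a\theta/4-C\epsilon\theta}{m+3}.$$
Hence there is $p>0$ such that, for all small $\epsilon$ and all such $P$, each $u_i$ falls in this set with probability at least $p$. Fix such an $\epsilon<p$.

Reveal the rows $\kappa(u_i)$ of $S=\big(k(u_i,y_j)\big)$ one at a time. Keep a row if its distance from the span of the rows already kept is at least $a'/n$, and stop when $n'=\lfloor\epsilon n\rfloor$ rows are kept. Until then, each row is kept with conditional probability at least $p$, so we reach $n'$ rows with probability tending to $1$. The singular values of the resulting submatrix have product at least $(a'/n)^{n'}$, and each is at most $n$. For large $n$, at least $n'/2$ of them exceed $n^{-4}$. The same is then true of $S$.

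The kernel is smooth near $\overline U\times\overline U$ and $\overline V\times\overline V$. Cut $U$ and $V$ into $O(\sqrt n)$ pieces of diameter at most $n^{-1/(2D)}$. On each piece, replace $k$ by its Taylor polynomial of degree $12D$ in the first variable, and symmetrise. This approximates $\big(k(u_i,u_j)\big)$ and $\big(k(y_i,y_j)\big)$ by symmetric matrices of rank $O(\sqrt n)$, with error $O(n^{-5})$ in operator norm. By Proposition \ref{basic} (i)--(iii), $\nu(K_N)\ge n'/2-C\sqrt n$ with probability bounded away from zero. So $\liminf_N\E\,\nu(K_N)/N>0$, and Proposition \ref{basic} (iv) completes the proof. \qed
\end{proof}

\section{Discussion}
Feragen and Hauberg \cite{fh} asked how positive definiteness of a random Gram matrix depends on the geometry of the space and the spread of the data. For the circle, a fixed parameter and a large sample from a density, Theorem \ref{circle} gives a complete answer. If the law is carried by a half circle, no eigenvalue is ever negative. Otherwise a positive proportion are negative, and the limiting proportion is the halfspace depth. Changing $\lambda$ has no effect on this limit.

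By Proposition \ref{basic}, the number of negative eigenvalues is a lower bound for the number of points one must discard, and for the rank of a correction one must add, to obtain a positive semidefinite matrix. Theorem \ref{random} shows that both grow linearly with the sample size on every closed manifold. Our results concern signs, and most of the eigenvalues involved are very small. They do not rule out adding a multiple of the identity, or using methods designed for indefinite kernels \cite{dmos2}.

We have identified the limiting proportion only on the circle. Its existence and value in higher dimensions are left open, as is the growth of $\nu(K_N)$ on curved manifolds without cut points.

\begin{thebibliography}{99}
\bibitem{angulo} Angulo Ardoy, P., Guijarro, L.: Cut and singular loci up to codimension 3. Ann. Inst. Fourier \textbf{61}, 1655--1681 (2011). Numbering as in arXiv:0806.2229
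\bibitem{besse} Besse, A.L.: Manifolds All of Whose Geodesics Are Closed. Springer (1978)
\bibitem{docarmo} do Carmo, M.P.: Riemannian Geometry. Birkh\"auser (1992)
\bibitem{dmo} Da Costa, N., Mostajeran, C., Ortega, J.-P.: The Gaussian kernel on the circle and spaces that admit isometric embeddings of the circle. arXiv:2302.10623 (2023)
\bibitem{dmos2} Da Costa, N., Mostajeran, C., Ortega, J.-P., Said, S.: Geometric learning with positively decomposable kernels. arXiv:2310.13821 (2023)
\bibitem{dmos} Da Costa, N., Mostajeran, C., Ortega, J.-P., Said, S.: Invariant kernels on Riemannian symmetric spaces: a harmonic-analytic approach. arXiv:2310.19270 (2023)
\bibitem{fh} Feragen, A., Hauberg, S.: Open problem: kernel methods on manifolds and metric spaces. What is the probability of a positive definite geodesic exponential kernel? In: COLT, PMLR \textbf{49}, 1647--1650 (2016)
\bibitem{flh} Feragen, A., Lauze, F., Hauberg, S.: Geodesic exponential kernels: when curvature and linearity conflict. In: CVPR, 3032--3042 (2015)
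\bibitem{ferus} Ferus, D.: On the completeness of nullity foliations. Michigan Math. J. \textbf{18}, 61--64 (1971)
\bibitem{gneiting} Gneiting, T.: Strictly and non-strictly positive definite functions on spheres. Bernoulli \textbf{19}, 1327--1349 (2013)
\bibitem{jayasumana} Jayasumana, S., Hartley, R., Salzmann, M., Li, H., Harandi, M.: Kernel methods on Riemannian manifolds with Gaussian RBF kernels. IEEE Trans. Pattern Anal. Mach. Intell. \textbf{37}, 2464--2477 (2015)
\bibitem{kms} Kroshnin, A., Ma, T., Stepanov, E.: On the signature of squared distance matrices of metric measure spaces. arXiv:2508.07340 (2025)
\bibitem{li} Li, S.: Gaussian kernels on non-simply-connected closed Riemannian manifolds are never positive definite. arXiv:2303.06558 (2023)
\bibitem{mcdiarmid} McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics, 148--188. Cambridge University Press (1989)
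\bibitem{nazarov} Nazarov, F.L.: Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. St. Petersburg Math. J. \textbf{5}, 663--717 (1994)
\bibitem{plakhotnikov} Plakhotnikov, A.: Spectral structure of infinite size squared distances matrices. arXiv:2509.10773 (2025)
\bibitem{schoenberg} Schoenberg, I.J.: Metric spaces and positive definite functions. Trans. Amer. Math. Soc. \textbf{44}, 522--536 (1938)
\bibitem{tukey} Tukey, J.W.: Mathematics and the picturing of data. In: Proceedings of the International Congress of Mathematicians (Vancouver, 1974), vol. 2, 523--531 (1975)
\bibitem{wang} Wang, Y., Sun, H., Lu, X., Zhang, X., Gong, Y.: Start where the data are: statistical priors for one-step generation on manifolds. arXiv:2611.31856 (2026)
\bibitem{warner} Warner, F.W.: The conjugate locus of a Riemannian manifold. Amer. J. Math. \textbf{87}, 575--604 (1965)
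\bibitem{wood} Wood, A.T.A.: When is a truncated covariance function on the line a covariance function on the circle? Statist. Probab. Lett. \textbf{24}, 157--164 (1995)
\end{thebibliography}
\end{document}
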